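\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\title{Sampling Rates for High-Rank Matrix Completion\\ with the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variety-based matrix completion fills in a high-rank matrix by minimizing a rank surrogate of its kernel matrix. For a polynomial kernel of degree $d$, a parameter count predicts that $k$ subspaces of dimension $r$ require about $k^{1/d}r$ entries per column. Ongie, Willett, Nowak and Balzano asked for the corresponding rate for the Gaussian kernel. We answer this question for $n\times s$ matrices whose entries are constrained to $[-1,1]$.

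Let the columns be drawn from a density on a fixed variety of pure dimension $r\ge1$ in generic coordinates. As $s\to\infty$, a random sample of $r+1$ entries per column suffices, whatever the degree of the variety and the bandwidth, while $r$ entries in general do not. Minimizers of the log-determinant objective, or of the Schatten-$p$ objective with $p\to0$, recover all but $o(s)$ columns, with error $\exp(-cs^{1/r})$ under a suitable parameter schedule. We also prove finite-sample bounds that need no incoherence, genericity or distribution on the columns. For a variety of degree $k$ and suitable parameters, the log-determinant objective recovers all but a fraction $\delta$ of the entries to high accuracy from $O((r+\log k)/\delta)$ entries per column, up to an iterated logarithm. For fixed $r$ it needs $\tilde O(nk/\delta)$ columns. For fixed $p\le1$, a suitable bandwidth gives small average error from $O(k^{1/d}r)$ entries per column and $\tilde O(n^d)$ columns, for any $d\le r$. These results concern completions of small objective value. We do not prove that a particular algorithm finds one.
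\end{abstract}

\section{Introduction}

Low-rank matrix completion recovers a matrix from a few of its entries when the columns lie in a subspace of small dimension \cite{CR}. Many data sets have few degrees of freedom and yet full rank, because their columns lie on several subspaces or on a curved surface. Ongie, Willett, Nowak and Balzano \cite{OWNB} proposed to view such columns as points of an algebraic variety. They replace each column by its monomials of degree at most $d$ and minimize a rank surrogate of the result. A column with $m$ known entries has $M=\binom{m+d}{d}$ known monomials. By comparing $M$ with the lifted rank, they predicted the rate $m\approx k^{1/d}r$ for a union of $k$ subspaces of dimension $r$.

Their objective depends on the data only through a kernel matrix, so it also makes sense for the Gaussian kernel. That kernel has been used with success in \cite{Garg,FanChow,FZU}. The parameter count says nothing about it. There are infinitely many features, the kernel matrix of distinct columns is nonsingular, and no feature can be computed from an incomplete column. The sampling rate for this kernel is the question left open in the Discussion of \cite{OWNB}.

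We study the following program. Let $X=[x_1,\dots,x_s]\in[-1,1]^{n\times s}$, and let $\Omega_j\subset[n]$ be the set of observed rows in column $j$. A \emph{completion} is a matrix $\hat X\in[-1,1]^{n\times s}$ that agrees with $X$ on the observed entries. For a bandwidth $\sigma>0$, let $K(\hat X)$ have entries $\exp(-\|\hat x_i-\hat x_j\|^2/2\sigma^2)$. We minimize over completions one of the objectives
\begin{equation}\label{eq:obj}
F_p(\hat X)=\operatorname{tr}\big[(K(\hat X)/s)^{p/2}\big]\quad(0<p\le1),
\qquad
F_0(\hat X)=\log\det\big(I+K(\hat X)/\gamma\big).
\end{equation}
Up to scaling, $F_p$ is the Schatten-$p$ objective of \cite{OWNB}. The objective $F_0$, with smoothing parameter $\gamma>0$, is the member $p=0$ of the same iteratively reweighted least squares (IRLS) family \cite{MF}. We call a completion \emph{admissible} if its objective value is at most that of $X$. Every minimizer is admissible.

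We prove three results.
\begin{enumerate}
\item[(a)] \emph{The threshold is $r+1$} (Theorem~\ref{thm:sharp}). Let the columns be drawn from a density on a fixed variety of pure dimension $r\ge1$ in generic coordinates, and let $s\to\infty$. With $r+1$ entries per column, admissible completions for $F_0$, or for $F_p$ with $p\to0$, recover all but $o(s)$ columns. For a suitable schedule of $\gamma$ or $p$ the error is $\exp(-cs^{1/r})$. Any bandwidth works, the degree of the variety need not be known, and the sampling may depend on the data. No method succeeds in general with $r$ entries.

\item[(b)] \emph{The objective value certifies the error} (Theorem~\ref{thm:cert}). Under uniform sampling of an arbitrary $X$, we bound the error of every completion in terms of $F_0(\hat X)$. Given enough columns and small enough $\gamma$, the number of entries required per column is logarithmic in $F_0(\hat X)$. For varieties of dimension $r$ and degree $k$, and for unions of $k$ analytic surfaces, this yields the worst-case optimal rate $r+\log k$ up to an iterated logarithm (Corollary~\ref{cor:case}).

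\item[(c)] \emph{For fixed $p$, the bandwidth plays the role of the degree} (Theorem~\ref{thm:fixedp}). For each $p\in(0,1]$ and $d\le r$, there is an explicit bandwidth at which $O(k^{1/d}r)$ uniformly sampled entries per column give small average error, provided that $s\ge\binom nd\log\binom nd$.
\end{enumerate}
The idea behind (a) is that the Gaussian objective asymptotically measures the degree of the variety. The observed entries alone force every completion to pay for degree $k$, and a completion that is wrong on a positive fraction of the columns must pay for more.

\subsection{Related Work}

The closest work on the Gaussian kernel is that of Fan, Zhang and Udell \cite{FZU}. They truncate its Taylor series to show that polynomial data have approximately low rank in feature space, and they conjecture sampling rates from a parameter count. Altschuler and Parrilo \cite{AP} bound the approximate rank of smooth kernels on varieties by the Hilbert function. Our Proposition~\ref{prop:rank} is an upper bound of this known kind. Recovery also requires lower bounds on the spectrum of every wrong completion, and these are our main subject. Goyens, Cartis and Eftekhari \cite{GCE} prove convergence to critical points for related formulations. We are not aware of an earlier recovery guarantee for \eqref{eq:obj}.

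For polynomial features, Ongie et al.\ \cite{LADMC} give necessary and sufficient conditions for identifying the lifted subspace. For generic unions of subspaces these are of order $k^{1/d}r$. Methods designed for unions of subspaces can use fewer entries \cite{EBN}, and $r+1$ entries per column suffice to identify a generic union \cite{PN}. Theorem~\ref{thm:sharp} shows that one continuous objective reaches this limit, and does so on nonlinear varieties as well. Xiang et al.\ \cite{Xiang} analyze the ordinary nuclear norm on smooth nonlinear data.

Several of our tools are borrowed. Lemma~\ref{lem:column} is an approximate relative of the link between shattering and Hilbert functions \cite{MR}. The choice of landmark columns in Theorem~\ref{thm:cert} uses the determinant argument of online row sampling \cite{CMP}, and the union bound over models follows \cite{SAJ}. Lemma~\ref{lem:small} is a version of Sadullaev's estimate for polynomials on varieties \cite{Sad}. Theorem~\ref{thm:fixedp} uses Rademacher complexity as in \cite{SS,BM}.

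\section{Gaussian Kernel Models}

\subsection{Toy example}

We begin with an informal example. Let the columns be points $(t,t,t)$ of a line in $\R^3$, with two entries observed in each. Gaussian features are monomials multiplied by a common weight. All monomials of degree $l$ coincide on the line, so each degree contributes one new direction. The corresponding eigenvalue of $K/s$ is roughly $1/l!$.

Suppose a completion has $|z_1-z_2|\ge\epsilon$ on a fixed fraction of its columns $z$. These columns reveal $z_3$. The polynomials $(z_1-z_2)z_3^l$ are nonzero on them, but vanish on all columns that reveal $z_1$ and $z_2$. On the latter columns the polynomials $z_1^l$ remain independent. The completion therefore has two directions in each degree. Both kernel matrices have full rank, but the wrong one has about twice as many eigenvalues above a small threshold.

\subsection{Formulation}

The Gaussian feature map is
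\[
\Phi(x)=e^{-\|x\|^2/2\sigma^2}\Big(\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N^n}
=\varphi(x_1)\otimes\cdots\otimes\varphi(x_n)\in\ell^2,
\]
where $\varphi$ is the same map in one variable. Its values are unit vectors, their inner products are the entries of $K$, and $\|\Phi(x)-\Phi(y)\|\le\|x-y\|/\sigma$.

For $Z=[z_1,\dots,z_s]$ we write $\lambda_1(Z)\ge\lambda_2(Z)\ge\cdots$ for the eigenvalues of $K(Z)/s$, extended by zeros. They sum to one, and the nonzero ones are those of the operator $\frac1s\sum_j\Phi(z_j)\Phi(z_j)^T$. Throughout, $b=n/\sigma^2$. Sampling is \emph{uniform} if the $\Omega_j$ are independent uniformly random subsets of size $m$, independent of $X$. The letter $C$ denotes constants that may change from line to line.

\subsection{Rank properties}

A variety has \emph{type $(r,k)$} if its complex irreducible components have dimension at most $r$ and their degrees sum to at most $k$. A union of $k$ affine subspaces of dimension $r$ is an example. By a theorem of Chardin \cite{Chardin}, applied to each component, the polynomials of degree at most $D$ restrict on such a variety to a space of dimension at most
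\[
h(D)=k\binom{D+r}{r}.
\]
We set $h(-1)=0$.

\begin{prop}\label{prop:rank}
Let the columns of $X\in[-1,1]^{n\times s}$ lie on a variety of type $(r,k)$, and let $D\ge-1$. Then all $\Phi(x_j)$ are within squared distance $b^{D+1}/(D+1)!$ of a subspace of dimension at most $h(D)$. In particular,
\begin{equation}\label{eq:tail}
\sum_{i>h(D)}\lambda_i(X)\le\frac{b^{D+1}}{(D+1)!}.
\end{equation}
\end{prop}

\begin{proof}
Keep only the features of degree at most $D$. The truncated vectors span at most $h(D)$ dimensions. With $a=\|x_j\|^2/\sigma^2\le b$, the discarded part has squared norm $e^{-a}\sum_{l>D}a^l/l!\le a^{D+1}/(D+1)!$.
\end{proof}

\subsection{Sampling rate}

Although no Gaussian feature is observed, the comparison between $M$ and the rank has a rigorous form. It holds for every $d$, which is now only a parameter of the analysis. Fix $\epsilon>0$ and an integer $d\ge1$, and put
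\[
M=\binom{m+d}{d},\qquad \tau=1-e^{-\epsilon^2/\sigma^2}.
\]
Call an entry \emph{wrong} if it differs from the true value by more than $\epsilon$. We first treat one column and a known feature subspace.

\begin{lemma}\label{lem:column}
Let $x\in\R^n$, and let $W\subset\ell^2$ have dimension at most $R$. For $\Omega\subset[n]$, consider the vectors $z$ with $z_\Omega=x_\Omega$ and $\operatorname{dist}(\Phi(z),W)\le\eta$. Let $w(\Omega)$ be the largest number of wrong entries of such a vector, or zero if none exists. For a uniformly random $\Omega$ of size $m$,
\[
\frac{\E\,w(\Omega)}{n}\le\Big(\frac RM\Big)^{1/d}+\frac dn+\frac{\eta^{2/d}}{\tau}.
\]
\end{lemma}

\begin{proof}
If $m+d>n$ then $w<d$, so assume $m+d\le n$. For each $\Omega$ that admits a vector $z$, choose one attaining $w(\Omega)$. Fix a set $S$ of size $m+d$. Call a $d$-subset $T\subset S$ \emph{bad} if a vector $z^T$ was chosen for $S\setminus T$ and is wrong on all of $T$.

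For bad $T$, form a unit vector $\psi_T$ from the tensor product $\Phi(z^T)$ as follows. For each $i\in T$, replace the factor $\varphi(z^T_i)$ by its normalized component orthogonal to $\varphi(x_i)$. That component has squared norm $1-e^{-(z_i^T-x_i)^2/\sigma^2}\ge\tau$, so
\[
\langle\psi_T,\Phi(z^T)\rangle^2\ge\tau^d .
\]
If $T'\ne T$ is also bad, choose $i\in T\setminus T'$. The $i$th factor of both $\psi_{T'}$ and $\Phi(z^{T'})$ is $\varphi(x_i)$, so both are orthogonal to $\psi_T$.

Let $\Pi$ be the projection onto the span of the orthonormal vectors $\psi_T$. Then $\Pi\Phi(z^T)$ is a multiple of $\psi_T$, and hence $\operatorname{dist}(\psi_T,\Pi W)^2\le\eta^2/\tau^d$. The squared norms of the projections of the $\psi_T$ onto $\Pi W$ sum to at most $R$. Thus at most $R+M\eta^2/\tau^d$ of the $M$ subsets $T$ are bad.

Now draw $S$ and then $T\subset S$ uniformly. The set $\Omega=S\setminus T$ is uniform, and given $\Omega$ the set $T$ is uniform in its complement. Therefore
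\[
\E\Big(\frac{(w-d)_+}{n}\Big)^d\le\E\frac{\binom wd}{\binom{n-m}{d}}=\Pr(T\text{ is bad})\le\frac RM+\frac{\eta^2}{\tau^d}.
\]
Take $d$th roots and apply Jensen's inequality.
\end{proof}

In a completion, the subspace $W$ depends on the sample. We handle this by describing $W$ with a few columns. Let $\operatorname{err}_\epsilon(\hat X)$ be the fraction of wrong entries, and put $G=\lceil1+\sqrt{ns/\gamma}/\sigma\rceil$.

\begin{theorem}\label{thm:cert}
Let $X\in[-1,1]^{n\times s}$ be arbitrary, let sampling be uniform, and fix $\sigma,\gamma,\epsilon>0$ and $d\ge1$. With probability at least $1-2^{1-n}$, every completion $\hat X$ satisfies
\begin{equation}\label{eq:cert}
\operatorname{err}_\epsilon(\hat X)\le2\Big(\frac RM\Big)^{1/d}+\frac{2d}{n}+\frac{2(4\gamma)^{1/d}}{\tau}+\frac{2nR\log G}{s},
\qquad R=\lceil2F_0(\hat X)\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Write $\Phi_j=\Phi(\hat x_j)$. For $J\subset[s]$, let $\Phi_J$ have columns $\Phi_j$, $j\in J$, and put $A_J=\gamma I+\Phi_J\Phi_J^T$. Starting from $J=\emptyset$, add an index $j$ to $J$ as long as some $j$ has $\langle\Phi_j,A_J^{-1}\Phi_j\rangle>1$. Each addition at least doubles $\det(I+\Phi_J^T\Phi_J/\gamma)$, which is at most $e^{F_0(\hat X)}$. The process therefore stops with $|J|\le R$. For any $j$, put $y=A_J^{-1}\Phi_j$ and $c=\Phi_J^Ty$. Then
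\[
\Phi_j=\Phi_Jc+\gamma y,\qquad \|c\|^2+\gamma\|y\|^2\le1 .
\]

Round the entries of the columns in $J$ to a fixed grid of $G$ points, with error at most $1/G$. This changes $\Phi_J$ by at most $\sqrt{ns}/(G\sigma)\le\sqrt\gamma$ in Frobenius norm. Hence every $\Phi_j$ is within $\eta=2\sqrt\gamma$ of a subspace $W$ spanned by the features of $R$ grid vectors. For each $R$ there are at most $G^{nR}$ such subspaces, and this family does not depend on the sample.

Fix $R$ and $W$, and let $w_j$ be the quantity of Lemma~\ref{lem:column} for $x_j$ and $\Omega_j$. The variables $w_j/n$ are independent and lie in $[0,1]$. Their means are at most the bound $\beta$ of the lemma, so $\E\exp(\sum_jw_j/n)\le e^{2s\beta}$. Consequently
\[
\Pr\Big(\sum_j\frac{w_j}{n}>2s\beta+2nR\log G\Big)\le G^{-2nR}.
\]
The union over all $W$ and $R$ has probability at most $\sum_{R\ge1}G^{-nR}\le2^{1-n}$. Outside this event \eqref{eq:cert} holds.
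\end{proof}

With $d\approx\log R$, the first two terms of \eqref{eq:cert} are $O(\log R/m)$. In this sense the Gaussian kernel needs only logarithmically many entries per column in its effective rank.

\section{Case Study: Varieties and analytic surfaces}

An \emph{analytic patch} is a set $g([-1,1]^r)\subset\R^n$, where $g$ extends holomorphically to the open polydisc of radius $2$ with all coordinates bounded by $1$. Such a set need not satisfy any polynomial equation.

\begin{cor}\label{cor:case}
Let the columns of $X\in[-1,1]^{n\times s}$ lie on a variety of type $(r,k)$, or on $k$ analytic patches with $r$ parameters, where $r\ge1$. For $0<\epsilon,\delta\le1/2$ put
\[
\ell=3+\log\frac{ns}{\epsilon\delta},\qquad d=\lceil\log k+r\log\ell\rceil,\qquad \sigma=\sqrt n,\qquad \gamma=\Big(\frac{\delta\epsilon^2}{64n}\Big)^d .
\]
There is an absolute constant $C$ with the following property. If sampling is uniform,
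\[
m\ge\frac{Cd}{\delta}\qquad\text{and}\qquad s\ge\frac{nk\,(Cd\ell)^{r+2}}{\delta},
\]
then with probability at least $1-2^{1-n}$ every completion admissible for $F_0$ has $\operatorname{err}_\epsilon\le\delta$.
\end{cor}

\begin{proof}
We claim that for each $D\ge0$, all $\Phi(x_j)$ lie within $e2^{-D}$ of a subspace of dimension at most $h(D)$. For varieties this follows from Proposition~\ref{prop:rank}, since $b=1$. For a patch, extend $\Phi$ holomorphically by replacing $\|z\|^2$ with $\sum z_i^2$. Then $\|\Phi(z)\|=\exp(\|\operatorname{Im}z\|^2/n)$, so $\Phi\circ g$ is bounded by $e$. Apply Cauchy's estimate to $\zeta\mapsto\Phi(g(\zeta t))$. It shows that the homogeneous Taylor term of degree $l$ has norm at most $e2^{-l}$ for $t\in[-1,1]^r$. There are $\binom{D+r}{r}$ Taylor coefficients of degree at most $D$, which proves the claim.

Take $D=\lceil\log(1+s/\gamma)\rceil\le Cd\ell$. Then
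\[
F_0(X)\le D\,h(D)+\frac s\gamma e^24^{-D}\le D\,h(D)+e^2 .
\]
An admissible completion therefore has $R\le Ck\,d\ell\,(Cd\ell/r)^r$. We have $r\le d$, and each of $k\ell^r$, $(d/r)^r$, $d$ and $\ell$ is at most $e^d$. Thus $R^{1/d}\le C$. Since $M^{1/d}\ge m/d$ and $n\ge m$, the first two terms of \eqref{eq:cert} sum to at most $Cd/m$. The third is at most $\delta/4$, because $\tau\ge\epsilon^2/2n$. The fourth is at most $nk(Cd\ell)^{r+2}/s$, because $\log G\le Cd\ell$.
\end{proof}

For fixed $r$, the number of columns is nearly linear in $nk$ and polylogarithmic in $1/\epsilon$. The number of entries per column is optimal up to the factor $\log\ell$, as the next result shows.

\begin{prop}\label{prop:lower}
Let $t=r+\lfloor\log_2k\rfloor\le2m$, let $2m$ divide $n$, and let $\epsilon<1$. For every $s$ and every estimator there is an $X\in[-1,1]^{n\times s}$, with columns on $k$ affine subspaces of dimension $r$, for which $\E\operatorname{err}_\epsilon\ge t/8m$ under uniform sampling.
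\end{prop}

\begin{proof}
Fix $t$ disjoint blocks of $n/2m$ rows. In each column, fill each block with one independent random sign, and set the other entries to zero. Allowing arbitrary values on $r$ of the blocks exhibits $2^{t-r}\le k$ affine subspaces that contain all columns. A block is unobserved in a given column with probability at least $1/2$. Each of its entries is then estimated wrongly with probability at least $1/2$. Averaging over the signs gives the claim.
\end{proof}

\section{The Sharp Threshold}\label{sec:sharp}

The example in Proposition~\ref{prop:lower} is aligned with the coordinates. We now show that in generic coordinates the dependence on $k$ disappears and the fraction of errors tends to zero. In this section constants may depend on the model and on $\sigma$, but not on $s$.

\subsection{Model}

Let $V\subset\C^n$ be a variety of degree $k$ whose irreducible components all have dimension $r$, where $1\le r<n$. Let $(x_j,\Omega_j)$, $j\ge1$, be independent copies of a pair $(x,\Omega)$. We assume the following.
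\begin{itemize}
\item[(S1)] The law $\mu$ of $x$ is supported on $V\cap[-1,1]^n$ and has a density with respect to $r$-dimensional Hausdorff measure.
\item[(S2)] Always $|\Omega|\ge r+1$. Moreover, $\Pr(x\in Y,\ \omega\subset\Omega)>0$ for every component $Y$ of $V$ and every set $\omega\subset[n]$ of size $r+1$.
\end{itemize}
Uniform sampling with $m\ge r+1$ satisfies (S2) if every component has positive mass. The assumptions imply that $V$ is the Zariski closure of its real points, and that subvarieties of smaller dimension have mass zero.

We say that $V$ is in \emph{general position} if the following hold for every $\omega$ of size $r+1$.
\begin{itemize}
\item[(G1)] The projection $z\mapsto z_\omega$ maps $V$ birationally to a hypersurface. Its squarefree equation $f_\omega$ has degree $k$ and contains $z_i^k$ for every $i\in\omega$.
\item[(G2)] For each $i\notin\omega$ and all $x$ in a dense Zariski open subset of $V$, the univariate polynomials $u\mapsto f_{\omega-a+i}(x_{\omega-a},u)$, $a\in\omega$, have greatest common divisor $u-x_i$.
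\end{itemize}
Here $\omega-a+i$ is $\omega$ with $a$ replaced by $i$. We take the $f_\omega$ to have real coefficients.

\begin{lemma}\label{lem:generic}
For every $V$ as above, $gV$ is in general position for all $g$ in a dense Zariski open subset of $GL_n$.
\end{lemma}

\begin{proof}
Property (G1) is the classical statement on generic projections. For (G2), regard the rows of $g$ as coordinate functions on $V$. Choose the rows in $\omega$ generically, and then choose $x$ generically in a component $Y$. For $a\in\omega$, the set $Z_a$ of points of $V$ that agree with $x$ on $\omega-a$ has exactly $k$ elements. As $r\ge1$, there are distinct $a,a'\in\omega$, and $Z_a\cap Z_{a'}=\{x\}$ by birationality.

These sets do not depend on row $i$, so a generic choice of that row separates the points of $Z_a\cup Z_{a'}$. The roots of the polynomial indexed by $a$ are then the $k$ distinct values of coordinate $i$ on $Z_a$, and likewise for $a'$. Their only common root is $x_i$. The pairs $(g,x)$ with the required property thus form a dense constructible subset of $GL_n\times Y$. This subset contains a dense open set, which gives (G2) for generic $g$.
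\end{proof}

\subsection{Polynomials on the data}

Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$, so that $|P|\le\|P\|$ on $[-1,1]^n$. For $I\subset[n]$ of size $r$, let $\mathcal Q_D(I)$ be the space of real polynomials of degree at most $D$ in $z_I$. For each $\omega$ fix a decomposition $\omega=I\cup\{i\}$ and put
\[
\mathcal P_D(\omega)=\bigoplus_{a=0}^{k-1}z_i^a\,\mathcal Q_D(I),\qquad \dim\mathcal P_D(\omega)=h(D).
\]
The next lemma says that these polynomials are at worst exponentially small on the data. This loss will be negligible beside the factorial decay of the Gaussian features.

\begin{lemma}\label{lem:small}
Assume (S1) and (G1). For every $\beta>0$ there is a constant $C$ such that, for all $D\ge1$, each $P\in\mathcal P_D(\omega)$ satisfies
\begin{equation}\label{eq:small}
\mu\{x\in Y:|P(x)|<e^{-CD}\|P\|\}\le\beta
\end{equation}
for at least one component $Y$. Each $P\in\mathcal Q_D(I)$ satisfies \eqref{eq:small} for every component.
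\end{lemma}

\begin{proof}
Normalize $\|P\|=1$. By (G1) there is a closed polydisc $\Delta\subset\C^I$ over which $V$ consists of $k$ holomorphic sheets of regular points, with $k$ distinct values of $z_i$ above each point of $\Delta$. Every component contains a sheet.

For $Q\in\mathcal Q_D(I)$, Cauchy's estimates and re-expansion at the origin give $\sup_\Delta|Q|\ge e^{-CD}\|Q\|$. For $P=\sum_az_i^aQ_a$, the values $Q_a$ are obtained from the values of $P$ on the $k$ sheets by inverting a Vandermonde matrix, whose inverse is bounded on $\Delta$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:sheet}
\sup_B|P|\ge e^{-C_1D}
\end{equation}
holds for some sheet $B$. If $P\in\mathcal Q_D(I)$, it holds for every sheet.

It remains to show that \eqref{eq:sheet} implies \eqref{eq:small} for the component $Y\supset B$. If no constant works, there are normalized polynomials $P_j$ and degrees $D_j$ satisfying \eqref{eq:sheet} such that $u_j=D_j^{-1}\log|P_j|$ has
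\[
\mu\{x\in Y:u_j(x)<-2^j\}>\beta .
\]
The $u_j$ are plurisubharmonic on the regular locus of $Y$, which is a connected complex manifold. They satisfy $u_j(z)\le k\log\max(1,\|z\|_\infty)$. A sequence of plurisubharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite{Hor}. By \eqref{eq:sheet} no subsequence tends to $-\infty$, so the $u_j$ are bounded in $L^1_{\rm loc}$.

It follows that $u=\sum_j2^{-j}u_j$ is plurisubharmonic and locally integrable. On $[-1,1]^n$ all terms are nonpositive, and on a set of mass at least $\beta$ infinitely many of them are below $-1$. Thus $u=-\infty$ on a set of positive mass. But in a chart given by $r$ of the coordinates, real points lie in $\R^r$, and a pluripolar set meets $\R^r$ in a Lebesgue null set. (This follows by Fubini's theorem from the fact that polar sets in $\C$ have zero length.) We have contradicted (S1).
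\end{proof}

\subsection{Recovery}

\begin{theorem}\label{thm:sharp}
Let $V$ be in general position and assume (S1) and (S2). Fix $\sigma>0$, $0<\theta<1$ and $0\le c<(1-\theta)^{r+1}$. Let $L=L_s\to\infty$ with $L=O(s^{1/r})$, and let $F$ be either
\[
F_0\ \text{ with }\gamma=se^{-L},\qquad\text{or}\qquad F_p\ \text{ with }p=2/L .
\]
Almost surely, every sequence of completions with $F(\hat X)\le(1+c/k)F(X)$ satisfies
\[
\|\hat x_j-x_j\|\le e^{-\theta L/2}\quad\text{for all but $o(s)$ indices }j\le s .
\]
\end{theorem}

In particular, the theorem applies to minimizers. A constant $\gamma$ requires no knowledge of $r$ or $k$ and gives error $O(s^{-\theta/2})$. The choice $L=s^{1/r}$ gives error $\exp(-\theta s^{1/r}/2)$.

\begin{proof}
Put $D_*=L/\log L$. Then $D_*=o(L)$ and $D_*^r=o(s)$. For fixed $t>0$, an integer $D=tD_*+O(1)$ has $\log D!=tL+o(L)$. Define the normalized counting function
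\[
\nu_Z(t)=\frac{r!}{D_*^r}\,\#\{i:\lambda_i(Z)\ge e^{-tL}\}.
\]
Integrating one eigenvalue at a time shows that $F(Z)$ is a positive multiple, independent of $Z$, of $\int_0^\infty\nu_Z(t)w_L(t)\,dt$. Here $w_L(t)=(1+e^{(t-1)L})^{-1}$ for $F_0$ and $w_L(t)=e^{-t}$ for $F_p$. For $L\ge1$ we have $w_L(t)\le e^{1-t}$. The weights converge almost everywhere to a function $w$, which is $\mathbf 1_{[0,1]}$ in the first case and $e^{-t}$ in the second.

\medskip\noindent\emph{Step 1: the true matrix.}
Let $l$ be the largest integer with $b^l/l!\ge e^{-tL}$. By \eqref{eq:tail}, at most $h(l)$ eigenvalues of $X$ reach $e^{-tL}$. The inequality $l\log(l/eb)\le tL$ gives $l\le(t+o(1))D_*$ for fixed $t$. It also gives $l\le(1+2t)D_*$ for all $t$, once $L$ is large. Thus $\limsup\nu_X(t)\le kt^r$ and $\nu_X(t)\le C(1+t)^r$. By dominated convergence,
\begin{equation}\label{eq:upper}
\limsup\int\nu_{\hat X}w_L\le(1+c/k)\limsup\int\nu_Xw_L\le(k+c)\int t^rw .
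\end{equation}

\medskip\noindent\emph{Step 2: the sample is representative.}
Fix an integer $T$. Consider the events $\{|P(x)|\ge a\}$ and $\{|P(x)|\ge a,\ \omega\subset\Omega\}$, where $a\in\R$ and $P$ belongs to one of the spaces $\mathcal P_D(\omega)$ or $\mathcal Q_D(I)$ with $D\le TD_*$. This class has VC dimension $O(D_*^r)=o(s)$. The largest difference between empirical and true probabilities therefore has expectation $o(1)$ \cite{BLM}. By the bounded differences inequality and the Borel--Cantelli lemma, it tends to zero almost surely. We work on the event that this holds for every $T$.

\medskip\noindent\emph{Step 3: the completion nearly satisfies every equation.}
Put $\eta=e^{-\theta L/2}$. We claim that for each $\omega$, only $o(s)$ columns have $|f_\omega(\hat x_j)|\ge\eta$.

Suppose not. After passing to a subsequence, there are $\beta>0$ and a set $I'$ of size $r$ such that at least $3\beta s$ columns have both $|f_\omega(\hat x_j)|\ge\eta$ and $I'\subset\Omega_j$. Call these columns \emph{stray}. Decrease $\beta$ so that $\Pr(x\in Y,\ \omega\subset\Omega)\ge3\beta$ for all components $Y$. We apply Lemma~\ref{lem:small} with $\beta/k$ in place of $\beta$, noting that there are at most $k$ components.

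Fix $0<t_1<t$, and put $D_1=\lfloor t_1D_*\rfloor$ and $D_2=\lfloor(t_1-\theta)D_*\rfloor$. Consider the polynomials
\[
H=P+f_\omega Q,\qquad P\in\mathcal P_{D_1}(\omega),\quad Q\in\mathcal Q_{D_2}(I'),
\]
where $Q=0$ if $t_1\le\theta$. Write $\|H\|_s^2=\frac1s\sum_jH(\hat x_j)^2$. The estimates below hold for large $s$, uniformly in $P$ and $Q$.

If $\omega\subset\Omega_j$, then $f_\omega(\hat x_j)=0$ and $H(\hat x_j)=P(x_j)$. By Lemma~\ref{lem:small} and Step~2, at least $\beta s$ such columns have $|P(x_j)|\ge e^{-CD_1}\|P\|$. Hence
\[
\|H\|_s\ge\sqrt\beta\,e^{-CD_1}\|P\| .
\]
On a stray column $Q(\hat x_j)=Q(x_j)$. At most $2\beta s$ columns have $|Q(x_j)|<e^{-CD_1}\|Q\|$, so at least $\beta s$ stray columns do not. Hence
\[
\|H\|_s\ge\sqrt\beta\,\big(\eta e^{-CD_1}\|Q\|-\|P\|\big).
\]
Since $D_1=o(L)$, the two estimates give
\begin{equation}\label{eq:two}
\|P\|+\eta\|Q\|\le e^{o(L)}\|H\|_s .
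\end{equation}
In particular, the map $(P,Q)\mapsto H$ is injective.

For $H=\sum_\alpha H_\alpha z^\alpha$, let $v_H\in\ell^2$ have entries $\sigma^{|\alpha|}\sqrt{\alpha!}\,H_\alpha$. Then $\langle v_H,\Phi(z)\rangle=e^{-\|z\|^2/2\sigma^2}H(z)$. The degrees of $P$ and $f_\omega Q$ are at most $D_1+k$ and $D_2+k$, and $\alpha!\le|\alpha|!$. Therefore
\[
\|v_H\|\le e^{o(L)}\big(e^{t_1L/2}\|P\|+e^{(t_1-\theta)L/2}\|Q\|\big)=e^{t_1L/2+o(L)}\big(\|P\|+\eta\|Q\|\big).
\]
Together with \eqref{eq:two}, this yields
\[
\frac1s\sum_j\langle v_H,\Phi(\hat x_j)\rangle^2\ge e^{-b}\|H\|_s^2\ge e^{-tL}\|v_H\|^2 .
\]
The vectors $v_H$ form a space of dimension $k\binom{D_1+r}{r}$, plus $\binom{D_2+r}{r}$ if $t_1>\theta$. By the min--max principle, at least this many eigenvalues of $\hat X$ reach $e^{-tL}$. Letting $t_1\uparrow t$, we obtain along the subsequence
\[
\liminf\nu_{\hat X}(t)\ge kt^r+(t-\theta)_+^r .
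\]
The ratio of $\int(t-\theta)_+^rw$ to $\int t^rw$ is $(1-\theta)^{r+1}$ for $F_0$ and $e^{-\theta}$ for $F_p$. Both exceed $c$, so Fatou's lemma contradicts \eqref{eq:upper}. This proves the claim.

\medskip\noindent\emph{Step 4: the equations determine the missing entries.}
By (G2) and B\'ezout's identity for univariate polynomials, $\mu$-almost every $x$ has a least finite constant $\chi(x)$ such that
\[
|u-x_i|\le\chi(x)\max_{a\in\omega}|f_{\omega-a+i}(x_{\omega-a},u)|
\]
for all $\omega$, all $i\notin\omega$ and all $u\in[-1,1]$. By the strong law of large numbers, almost surely $\chi(x_j)\le L$ for all but $o(s)$ columns. For column $j$ choose $\omega\subset\Omega_j$, and take $u$ to be the $i$th entry of $\hat x_j$. The right side is then $\chi(x_j)\max_a|f_{\omega-a+i}(\hat x_j)|$. By Step~3, all but $o(s)$ columns have error at most $\sqrt n\,Le^{-\theta L/2}$.

Finally, run the argument with a slightly larger $\theta$ that still satisfies $c<(1-\theta)^{r+1}$. This absorbs the factor $\sqrt n\,L$.
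\end{proof}

The number $r+1$ cannot be lowered, and the exponent $p$ cannot be held fixed.

\begin{prop}\label{prop:sharp}
Let sampling be uniform.
\begin{enumerate}
\item[(i)] If $m\le r<n$, there is a density on a union of two $r$-dimensional subspaces in general position for which every estimator has error at least $c_0$ on an expected fraction at least $c_0$ of the columns. Here $c_0>0$ does not depend on $s$.
\item[(ii)] For fixed $p\in(0,1]$, $\sigma>0$ and $m<n$, there is a density on a line in general position for which, almost surely, no sequence of minimizers of $F_p$ has $\|\hat X-X\|_F^2/s\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take an equal mixture of the uniform distributions on the unit balls of two generic subspaces. We may reveal the distribution and increase $m$ to $r$. The other columns then carry no information about $x_j$. Both subspaces project isomorphically onto any $r$ coordinates, and the projected balls contain a common neighborhood of the origin. On a suitable open set of observed values, there are thus two candidates for $x_j$ whose distance and conditional probabilities are bounded below.

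(ii) Let $x=au(1,a,\dots,a)$, with $u$ uniform on $[-1,1]$ and $a>0$ small. Put $v=a^2/3\sigma^2$. By subadditivity of the $p$th power of the Schatten quasi-norm, $F_p$ is at most the sum, over all features, of the mean square of the feature raised to the power $p/2$. The zero-filled completion therefore has
\[
\limsup F_p\le1+(mv/n)^{p/2}+O(a^{2p}).
\]
If $\|\hat X-X\|_F^2/s\to0$, the second moment matrix of the features indexed by $1$ and $z_1$ converges to a diagonal matrix with entries $1-O(a^2)$ and $(1-O(a^2))v$. Interlacing gives $\liminf F_p(\hat X)\ge1+v^{p/2}-O(a^2)$. For small $a$ this exceeds the previous bound.
\end{proof}

\section{Schatten Objectives with a Fixed Exponent}

The experiments of \cite{OWNB} use $p=1/2$, and $p=1$ is the nuclear norm. Proposition~\ref{prop:sharp}(ii) excludes vanishing error for these exponents without further assumptions. Small average error can still be guaranteed.

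\begin{theorem}\label{thm:fixedp}
Let the columns of $X\in[-1,1]^{n\times s}$ lie on a variety of type $(r,k)$, and let sampling be uniform. Let $0<p\le1$ and $\sigma>0$, and let $1\le d\le n$ be an integer with
\[
\bar r:=\frac d8\Big(\frac{d\sigma^2}{n}\Big)^{p/(2-p)}\ge\max(r,d).
\]
Put $N=\binom nd$ and assume $s\ge N\log N$. Then
\[
\E\,\sup_{\hat X}\frac1{ns}\sum_{i,j}|\hat X_{ij}-X_{ij}|\le C\sqrt{\frac{k^{1/d}\,\bar r}{m}},
\]
where the supremum is over completions admissible for $F_p$ and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We may assume $n\ge2$. By discarding observations at random we may also assume $2m\le n$, at the cost of a factor of at most $3$ in $m$. If then $m<d$, the bound is trivial, so let $m\ge d$. Put $q=p/2$, $u=d/\bar r\le1$ and $y=b/d$. The definition of $\bar r$ says that $y^q=(u/8)^{1-q}$. In particular $b\le d$.

\medskip\noindent\emph{The true matrix.}
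For $l\ge0$ we have $\binom{l+r}{r}\le u^{-l}(1+u)^{l+r}\le(2/u)^le^d$ and $b^l/l!\le y^le^d$. Group the eigenvalues by the ranges $h(l-1)<i\le h(l)$. Concavity and \eqref{eq:tail} give
\[
F_p(X)\le\sum_{l\ge0}h(l)^{1-q}\Big(\frac{b^l}{l!}\Big)^q\le k^{1-q}e^d\sum_{l\ge0}4^{-(1-q)l}\le2k^{1-q}e^d .
\]

\medskip\noindent\emph{The features of degree $d$.}
Let $\mathcal Z$ be the set of $Z\in[-1,1]^{n\times s}$ with $F_p(Z)\le F_p(X)$. For $Z\in\mathcal Z$, let $A$ be the $N\times s$ matrix with entries $(Ns)^{-1/2}\prod_{i\in T}Z_{ij}$, where $T$ runs over the $d$-subsets of $[n]$. It is obtained from the matrix with columns $\Phi(z_j)/\sqrt s$ by selecting rows, multiplying by $\sigma^d/\sqrt N$, and scaling each column by at most $e^{b/2}$. Since $\sigma^{2d}/N\le y^{-d}$, its Schatten quasi-norm satisfies
\[
\|A\|_{S_p}^p\le(e^dy^{-d})^qF_p(X)\le2e^{3d/2}\big(k(8\bar r/d)^d\big)^{1-q}.
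\]
Also $\|A\|_F\le1$. H\"older's inequality now bounds the nuclear norm:
\begin{equation}\label{eq:nuc}
\|A\|_*^2\le\big(\|A\|_{S_p}^p\big)^{1/(1-q)}\le4k\,(8e^3\bar r/d)^d .
\end{equation}

\medskip\noindent\emph{Symmetrization.}
In each column draw a second uniform set of $m$ rows, disjoint from $\Omega_j$, and pair the two sets at random. A completion has zero error on $\Omega_j$. Its expected average error on the second set is at least its average error over the whole column. Exchanging the members of any pair preserves the joint distribution. Symmetrization and the contraction principle \cite{BLM} therefore bound the expectation in the theorem by
\begin{equation}\label{eq:rad}
\frac{2}{ms}\,\E\sup_{Z\in\mathcal Z}\sum_j\langle\xi_j,z_j\rangle ,
\end{equation}
where $\xi_j$ has independent random signs on $\Omega_j$ and is zero elsewhere.

\medskip\noindent\emph{From degree one to degree $d$.}
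Let $v\in[-1,1]^m$ have sum $S$ and elementary symmetric polynomials $e_l$. We claim that
\begin{equation}\label{eq:newton}
S\le4\sqrt{md}+2\big(d!\,|e_d|\big)^{1/d}.
\end{equation}
Assume $S\ge4\sqrt{md}\ge4d$. We show by induction that $le_l\ge(S/2)e_{l-1}>0$ for $1\le l\le d$. All power sums of $v$ are at most $m$ in absolute value. Newton's identities and the induction hypothesis thus give
\[
le_l\ge e_{l-1}\Big(S-m\sum_{a\ge1}(2d/S)^a\Big)\ge e_{l-1}\Big(S-\frac{4md}{S}\Big)\ge\frac S2e_{l-1}.
\]
Hence $d!\,e_d\ge(S/2)^d$, which proves \eqref{eq:newton}.

Let $B$ be the $N\times s$ matrix with entries $\sqrt{N/s}\prod_{i\in T}\xi_{ij}$. Apply \eqref{eq:newton} to $v=(\xi_{ij}Z_{ij})_{i\in\Omega_j}$. For this vector, $e_d/s$ is the inner product of the $j$th columns of $A$ and $B$. Changing the signs of columns does not change the operator norm $\|B\|$, so Jensen's inequality gives
\[
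\frac1s\sum_j\langle\xi_j,z_j\rangle\le4\sqrt{md}+2\big(d!\,\|A\|_*\|B\|\big)^{1/d}.
\]
The columns of $B$ are independent with squared norm $\frac Ns\binom md$, and $\E BB^T=\binom mdI$. The matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp} gives
\[
\E\|B\|^2\le(e-1)\binom md+\frac Ns\binom md\log N\le\frac{3m^d}{d!}.
\]
With \eqref{eq:nuc} and $d!\le d^d$, this bounds \eqref{eq:rad} by $8\sqrt{d/m}+4(12k)^{1/2d}\sqrt{8e^3\bar r/m}$. The theorem follows because $d\le\bar r$.
\end{proof}

For $d\le r$, the bandwidth
\[
\sigma^2=\frac nd\Big(\frac{8r}{d}\Big)^{2/p-1}
\]
gives $\bar r=r$. At this bandwidth the Gaussian kernel attains, for approximate recovery, the rate $k^{1/d}r$ predicted in \cite{OWNB} for the polynomial kernel of degree $d$. Taking $d=1+\lfloor\log k\rfloor$ and $\bar r=\max(r,d)$ gives the rate $O(r+\log k)$. For the nuclear norm at the untuned bandwidth $\sigma=\sqrt n$ we have $\bar r=d^2/8$. The choice $d=\lceil\max(8,\sqrt{8r},\log k)\rceil$ then gives $O(r+\log^2k)$. In each case $\binom nd\log\binom nd$ columns suffice.

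\section{Discussion}

The programs in \eqref{eq:obj} are nonconvex, and we have not shown that kernel IRLS reaches a small objective value. Exact minimization is not needed, however. Theorem~\ref{thm:sharp} tolerates a fixed relative gap, and Theorem~\ref{thm:cert} bounds the error of any feasible output by a quantity that can be computed from that output.

Theorem~\ref{thm:sharp} is asymptotic for a fixed variety. Its proof uses many columns for each set of $r+1$ rows, and it leaves $o(s)$ columns uncontrolled. Corollary~\ref{cor:case} uses a number of columns nearly linear in $n$, but exponential in $r$. We do not know whether the threshold $r+1$ can be reached by this objective with nearly linearly many columns. We also do not know whether it holds for analytic surfaces that are not algebraic, or for fixed $p$ under an incoherence assumption.

\section{Conclusion}

The sampling rate of Gaussian kernel completion is governed by the decay of the kernel spectrum. For a density on a variety of pure dimension $r\ge1$ in generic coordinates, the spectrum detects the degree of the variety. As a result, the log-determinant objective asymptotically recovers almost all columns from $r+1$ entries each, which is the smallest possible number. For arbitrary bounded data on a variety of degree $k$, it recovers most entries from about $r+\log k$ entries per column, given enough columns. For Schatten objectives with a fixed exponent, a suitable bandwidth gives small average error at the rate $k^{1/d}r$.

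\end{document}
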